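# Beyond Variance: Finding the Best Arm under Strictly Sub-Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faella, Finzi and Sauro bound the error of their fixed-budget best arm algorithm through a variance-based complexity $H_\sigma$. They assume that each arm is sub-Gaussian with parameter equal to its standard deviation, and they leave a lower bound open. We show that $H_\sigma$ is not the right complexity under this assumption. The variance can be replaced by a smaller *residual variance*, determined by the moments of order two, four and six, which gives a measure $H_v\le H_\sigma$. For $K$ arms whose standardized laws stay away from one exceptional three-point law, we obtain a finite-budget error bound with exponent $1/(2KH_v)$, up to a second-order term. Uniformly distributed rewards have $H_v=0.3H_\sigma$. For Rademacher rewards $H_v=0$, and the complexity drops to at most order $\sqrt{H_\sigma}\ln^{3/2}H_\sigma$. For small gaps, and around every law in a dense subclass, we prove a minimax lower bound that matches the leading term exactly for two arms and within a factor 2 for any $K$. For two arms, the order of the second-order term is also optimal.

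## 1 Introduction

In *fixed-budget best arm identification* (FBBAI), a forecaster spends $T$ pulls on $K$ arms with unknown reward laws and then names the arm it believes to have the largest mean. The probability of a wrong answer typically decays exponentially in $T$, and one wants to know which features of the laws govern the exponent.

Faella, Finzi and Sauro [9] proposed the variance as such a feature. They bound the error of their variance-based rejects algorithm (VBR) by an exponential in $T/(H_\sigma K\log K)$, where $H_\sigma$ compares variances with squared gaps. Their theorem assumes that the sub-Gaussian parameter of each arm is its standard deviation. Laws with this property are called *strictly sub-Gaussian*, and they include the normal, uniform and Rademacher laws [4]. The authors suggest that higher moments might improve the selection, and they ask for a sub-Gaussian lower bound.

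Later work refined the dependence on the variances, for Gaussian arms [15], for bounded arms [16, 2], and for two arms with a small gap [12]. Barrier, Garivier and Stoltz [3] analysed successive rejects through the Cramér transforms of the sample means, and gave lower bounds for general models in terms of Kullback–Leibler infima. For small gaps their upper bound again reduces to variances. The cost of not knowing the gaps is studied in [6, 10]. To our knowledge, none of these works goes below the variance for strictly sub-Gaussian arms.

In this paper we show that one can, and by how much. A strictly sub-Gaussian law has zero third central moment, although it need not be symmetric. The empirical skewness is therefore pure noise. That noise is correlated with the error of the sample mean, so it can be used to cancel part of the error. We call the variance that remains the residual variance, and we write $H_v$ for the corresponding complexity. Our results are as follows.

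- **Upper bound** (Theorem 1). An algorithm that knows nothing else about the arms attains $H_v$ in place of $H_\sigma$, up to a term of order $\sqrt{H_\sigma}\ln^{3/2}H_\sigma$. Near one exceptional law, a regularized version of $H_v$ appears instead.
- **The leading term is optimal** (Theorem 2). Around every law in a dense subclass and for small gaps, no strategy improves the worst-case exponent by more than a factor 2. For two arms, none improves it at all to first order.
- **The second term is optimal in order** for two arms (Theorem 3).

The gain depends on the assumption holding almost exactly. If the sub-Gaussian parameter may exceed the standard deviation by a factor $1+O(1/H_\sigma)$, then $H_\sigma$ is again the right measure (Theorem 2(b)). We thus obtain a lower bound under both the literal and the looser reading of the hypothesis of [9].

Using a vanishing third moment to estimate a location is a classical idea, and so is the resulting asymptotic variance; see Newey [18], Kunchenko [14] and, for efficiency under moment restrictions, Chamberlain [7]. That theory concerns deviations of order $n^{-1/2}$. FBBAI needs exponential bounds at an unknown confidence level (compare [8]), and an empirical third moment of unbounded data need not have exponential tails. We solve this by clipping each observation at a level that depends on its rank, a relative of the trimmed mean [17]. The lower bounds use the standard change of measure [13]. The work there is to build alternatives that remain strictly sub-Gaussian.

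## 2 Preliminaries

### Problem setup

Arm $i\in[K]$ has mean $\mu_i$ and variance $\sigma_i^2>0$. In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we put $\Delta_i=\mu_1-\mu_i$. A strategy may be adaptive and randomized, and it may depend on $T$. We write $\Pr(err)$ for its probability of misidentification, and we call $\liminf_T -\frac1T\ln\Pr(err)$ its *exponent*.

A random variable $X$ with mean $\mu$ is sub-Gaussian with parameter $\lambda$ if $\mathbb E e^{t(X-\mu)}\le e^{\lambda^2t^2/2}$ for all real $t$. (The display in [9] has a sign misprint.) It is strictly sub-Gaussian if this holds with $\lambda=\sigma$.

In that case let $Z=(X-\mu)/\sigma$ and $m_k=\mathbb EZ^k$. Expanding at $t=0$ gives $m_3=0$ and $m_4\le3$. We also use the standard consequences
$$\Pr(|Z|>u)\le2e^{-u^2/2},\qquad \mathbb Ee^{aZ^2}\le(1-2a)^{-1/2}\quad(0\le a<\tfrac12).$$
In particular, each $m_k$ is bounded by an absolute constant.

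We need two further standard tools. The first is Bernstein's inequality [5]. If $\xi_1,\dots,\xi_n$ are i.i.d. and centred, with variance at most $V$ and $|\xi_j|\le b$, then
$$\Pr\Big(\tfrac1n\textstyle\sum_j\xi_j\ge\sqrt{2Vx}+bx\Big)\le e^{-nx}.$$
The second is a change-of-measure bound, due to [13, Theorem 12] for two arms and extended to any $K$ in [3]. Suppose that the error of a strategy tends to zero on an instance $\nu'$, and that the instance $\nu$ has a different best arm. Then
$$\text{the exponent on }\nu\ \le\ \max_i \mathrm{KL}(\nu_i',\nu_i). \tag{1}$$

### The residual variance

Let $\mathrm{He}(z)=z^3-3z$, so that $\mathbb E\,\mathrm{He}(Z)=0$. Put
$$\kappa=-\mathbb E[Z\,\mathrm{He}(Z)]=3-m_4,\qquad D=\mathbb E\,\mathrm{He}(Z)^2=m_6-6m_4+9 .$$
The *residual variance* is $v=\sigma^2\min_\beta\mathbb E(Z+\beta\,\mathrm{He}(Z))^2$. For $D>0$ this equals
$$v=\sigma^2\Big(1-\frac{\kappa^2}{D}\Big)=\sigma^2\,\frac{m_6-m_4^2}{D}. \tag{2}$$

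| Law | $\kappa$ | $D$ | $v/\sigma^2$ |
|---|---|---|---|
| Normal | 0 | 6 | 1 |
| Triangular | 3/5 | 81/35 | 38/45 |
| Uniform | 6/5 | 72/35 | 3/10 |
| Arcsine | 3/2 | 5/2 | 1/10 |
| Rademacher (two equally likely values) | 2 | 4 | 0 |

**Table 1:** Residual variance of some strictly sub-Gaussian laws.

The measure of [9] and ours are
$$H_\sigma=\max_{i\ge2}\frac{\sigma_1^2+\sigma_i^2}{\Delta_i^2},\qquad H_v=\max_{i\ge2}\frac{v_1+v_i}{\Delta_i^2}.$$
We also set $\Lambda(h)=\bar h^{1/2}\ln^{3/2}\bar h$, where $\bar h=\max\{h,e\}$.

Exactly one standardized law has $D=0$. It puts mass $2/3$ on $0$ and mass $1/6$ on each of $\pm\sqrt3$. To stay stable near this law, we fix a floor $d\in(0,1]$ and define
$$\beta_d=\frac{\kappa}{\max\{D,d\}},\qquad v^d=\sigma^2\,\mathbb E(Z+\beta_d\mathrm{He}(Z))^2 .$$
Then $v\le v^d\le\sigma^2$, and $v^d=v$ whenever $D\ge d$. The choice $d=1$ covers all of Table 1. We write $H_v^d$ for $H_v$ computed with $v^d$.

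### Previous algorithms

**SR: Successive rejects [1].** Let $\overline{\log}(K)=\frac12+\sum_{i=2}^K\frac1i$. In phase $k=1,\dots,K-1$, each surviving arm is brought to $n_k=\lceil (T-K)/(\overline{\log}(K)(K+1-k))\rceil$ pulls. The arm with the lowest sample mean is then dropped.

**VBR: Variance-based rejects [9].** VBR builds on the schedule of SR, but it drops together all the arms whose confidence interval lies below that of another arm. For strictly sub-Gaussian arms, Theorem 1 of [9] gives the exponent $1/(2(K+1)\overline{\log}(K)H_\sigma)$.

On bounded arms, the error of both algorithms tends to zero whether or not the arms are skewed. The same holds for sequential halving [11] and for the bounded-reward method of [2]. This property alone ties them to $H_\sigma$.

**Proposition 1.** *Let all arms be translates of one fixed bounded law, and let $\Delta_2\to0$. A strategy whose error tends to zero on every instance with the same supports has exponent at most $(1+o(1))/(4H_\sigma)$.*

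*Proof.* Let $\theta=(1+\Delta_2/\sigma)\Delta_2/(2\sigma)$. Reweight arm 1 by the density $1-\theta Z$ and arm 2 by the density $1+\theta Z$. Arm 2 becomes the best arm. Both divergences equal $(1+o(1))\theta^2/2=(1+o(1))/(4H_\sigma)$, and (1) applies. □

## 3 Skewness-Corrected Selection Algorithm

Our algorithm, SCS, allocates the pulls uniformly and ranks the arms by a corrected mean. Beyond linear time, it needs only one sort per arm.

> **Algorithm 1: SCS, skewness-corrected selection.**
> **Input:** $K$ arms, a budget $T\ge K$, a floor $d\in(0,1]$.
>
> Pull each arm $n=\lfloor T/K\rfloor$ times. For each arm, with rewards $X_1,\dots,X_n$:
> 1. Compute the mean $\bar X$ and $s^2=\frac1n\sum_j(X_j-\bar X)^2$. If $s=0$, set $\tilde\mu=\bar X$ and skip the remaining steps.
> 2. Set $Y_j=(X_j-\bar X)/s$. Let $r_j$ be the rank of $|Y_j|$ in decreasing order, with ties broken arbitrarily.
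> 3. Let $W_j$ be $Y_j$ clipped to $\pm3\sqrt{\ln(en/r_j)}$, and let $M_k=\frac1n\sum_jW_j^k$.
> 4. Set $\hat\beta=(3-M_4)/\max\{M_6-6M_4+9,\ d\}$ and $\tilde\mu=\bar X+\hat\beta\,s\,M_3$.
>
> **Output:** an arm with the largest $\tilde\mu$.

The corrected mean can also replace the sample mean in SR. To cover both uses, we define
$$G_i=\left(\sqrt{2(v_1^d+v_i^d)/\Delta_i^2}+C_d\sqrt{\Lambda\big((\sigma_1^2+\sigma_i^2)/\Delta_i^2\big)}\right)^2,$$
and we let $G_{(2)}\ge\dots\ge G_{(K)}$ be these numbers in decreasing order.

**Theorem 1.** *There is a constant $C_d$, depending only on $d$, with the following property. If all arms are strictly sub-Gaussian, then SCS satisfies*
$$\Pr(err)\le31(K-1)\exp\left(-\frac{\lfloor T/K\rfloor}{\big(\sqrt{2H_v^d}+C_d\sqrt{\Lambda(H_\sigma)}\big)^2}\right).$$
*For $T>K$, SR run with corrected means satisfies*
$$\Pr(err)\le16K^2\exp\left(-\frac{T-K}{\overline{\log}(K)\max_{i\ge2}iG_{(i)}}\right).$$

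The proof rests on the following lemma. It says that, at every high confidence level, the error of $\tilde\mu$ is nearly an average of bounded terms with variance at most $v^d$. The estimator itself does not depend on the level.

**Lemma 1.** *There are constants $x_0,C>0$, depending only on $d$, with the following property. Let $X$ be strictly sub-Gaussian, let $1/n\le x\le x_0$, and put $\ell=\ln(e/x)$. Then there is a function $f$ with $\mathbb Ef(X)=0$, $\mathbb Ef(X)^2\le v^d$ and $|f|\le C\sigma\ell^{3/2}$ such that, with probability at least $1-15e^{-nx}$,*
$$\Big|\tilde\mu-\mu-\frac1n\sum_jf(X_j)\Big|\le C\sigma x\ell^{3/2}.$$

*Proof.* The estimator is equivariant under translation and scaling, so we may take $X=Z$. We write $\langle\cdot\rangle$ for the sample average. Constants in $O(\cdot)$ depend only on $d$. Put
$$\tau=\sqrt{6\ell},\qquad A_k=\langle Z^k\mathbf 1\{|Z|\le\tau\}\rangle,$$
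and let $|Z|_{(r)}$ be the $r$-th largest of the $|Z_j|$. Since $\frac5{12}-\frac14=\frac16$, we have
$$\mathbb E\big[e^{Z^2/4}\mathbf 1\{|Z|>\tau\}\big]\le e^{-\tau^2/6}\,\mathbb Ee^{5Z^2/12}\le\sqrt6\,x/e\le x. \tag{3}$$
Consequently $\mathbb E[|Z|^k\mathbf 1\{|Z|>\tau\}]=O(x)$ for $k\le6$.

*Three events.* We work on the intersection of the following events.

(E1) $|Z|_{(r)}\le\sqrt{6\ln(en/r)}$ for every $r\ge nx$.

For a given $r$, this fails with probability at most $\binom nr\big(2(en/r)^{-3}\big)^r\le(2e^{-2})^r\le e^{-r}$. The sum over $r\ge nx$ is at most $2e^{-nx}$.

(E2) $\langle Z^2\mathbf 1\{|Z|>\tau\}\rangle\le8x$.

By (3) and Markov's inequality applied to $\exp\big(\frac14\sum_jZ_j^2\mathbf 1\{|Z_j|>\tau\}\big)$, this fails with probability at most $(1+x)^ne^{-2nx}\le e^{-nx}$.

(E3) $A_k=m_k+O(\sqrt x)$ for $k=1,\dots,6$.

By Bernstein's inequality, (3) and $x\ell^3=O(\sqrt x)$, this fails with probability at most $12e^{-nx}$.

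Since $\tau\ge1$, event (E2) gives $A_0=1+O(x)$, $\bar Z=A_1+O(x)$ and $\langle Z^2\rangle=A_2+O(x)$. By (E3) we then have $\bar Z=O(\sqrt x)$ and $s^2=1+O(\sqrt x)$. We choose $x_0$ so small that $|\bar Z|\le0.1$, $0.9\le s\le1.1$ and $\tau^2\ge8$.

*The effect of clipping.* Let $\mathcal B$ be the set of indices $j$ with $r_j<nx$ or $|Z_j|>\tau$. By (E2), $|\mathcal B|\le2nx$. For $j\notin\mathcal B$, event (E1) gives
$$|Y_j|\le\frac{|Z|_{(r_j)}+0.1}{0.9}\le3\sqrt{\ln(en/r_j)},$$
so $W_j=Y_j$. The indices in $\mathcal B$ have distinct ranks. Hence, for $k\le6$,
$$\frac1n\sum_{j\in\mathcal B}|W_j|^k\le3^k\int_0^{2x}\ln^{k/2}(e/u)\,du=O(x\ell^{k/2}).$$
Moreover $|Y_j|\le2\tau$ whenever $|Z_j|\le\tau$. It follows that
$$M_k=s^{-k}\big\langle(Z-\bar Z)^k\mathbf 1\{|Z|\le\tau\}\big\rangle+O(x\ell^{k/2}). \tag{4}$$

*Linearization.* Expanding (4) and using (E3) gives $M_4=m_4+O(\sqrt x)$ and $M_6=m_6+O(\sqrt x)$. The map $(\kappa,D)\mapsto\kappa/\max\{D,d\}$ is Lipschitz on bounded sets, so $\hat\beta=\beta_d+O(\sqrt x)$.

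Because $m_1=m_3=0$, both $A_1$ and $A_3$ are $O(\sqrt x)$. Therefore (4) gives
$$sM_3=s^{-2}\big(A_3-3\bar ZA_2+3\bar Z^2A_1-\bar Z^3A_0\big)+O(x\ell^{3/2})=A_3-3A_1+O(x\ell^{3/2}).$$
Combining these estimates,
$$\tilde\mu=A_1+\beta_d(A_3-3A_1)+O(x\ell^{3/2})=\langle f_0(Z)\rangle+O(x\ell^{3/2}),$$
where $f_0(z)=(z+\beta_d\mathrm{He}(z))\mathbf 1\{|z|\le\tau\}$. We have $\mathbb Ef_0(Z)^2\le v^d$ and $|f_0|=O(\ell^{3/2})$. By (3), $\mathbb Ef_0(Z)=O(x)$. The function $f=f_0-\mathbb Ef_0(Z)$ proves the lemma. □

*Proof of Theorem 1.* We first show that, if arms $1$ and $i$ are each pulled $n$ times, then
$$\Pr(\tilde\mu_i\ge\tilde\mu_1)\le31e^{-n/G_i}. \tag{5}$$
Put $h=(\sigma_1^2+\sigma_i^2)/\Delta_i^2$, $w=(v_1^d+v_i^d)/\Delta_i^2$ and $x=1/G_i$. If $C_d$ is large, then $x\le x_0$. If $nx<1$, then (5) is trivial.

Otherwise, apply Lemma 1 to both arms, and apply Bernstein's inequality to the differences $f_i(X_{i,j})-f_1(X_{1,j})$. With probability at least $1-31e^{-nx}$,
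$$\frac{\tilde\mu_i-\tilde\mu_1}{\Delta_i}\le-1+\sqrt{2wx}+C'\sqrt h\,x\ell^{3/2},$$
where $C'$ depends only on $d$. By the choice of $x$, we have $\sqrt{2wx}+C_d\sqrt{\Lambda(h)x}=1$. It therefore suffices to show that $C'\sqrt h\,x\ell^{3/2}<C_d\sqrt{\Lambda(h)x}$.

Since $w\le h$ and $\Lambda(h)\le2\bar h$, we have $G_i\le8C_d^2\bar h$ for $C_d\ge1$. Hence $\ell\le(2+\ln(8C_d^2))\ln\bar h$. Using also $\sqrt{\Lambda(h)x}\le1/C_d$, we get
$$C'\sqrt h\,x\ell^{3/2}\le\frac{C'\big(2+\ln(8C_d^2)\big)^{3/2}}{C_d}\sqrt{\Lambda(h)x}.$$
The coefficient on the right is smaller than $C_d$ once $C_d$ is large. This proves (5).

The bound for SCS follows by a union bound over $i$. For SR we argue as in [1]. At least one of the $k$ suboptimal arms with the smallest $G_i$ is still present in phase $k$. If arm 1 is dropped in that phase, then it does not beat that arm after $n_k$ pulls. By (5), this has probability at most $31k\exp(-n_k/G_{(K+1-k)})$. Summing over $k$ completes the proof. □

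Since $H_v^d\le H_\sigma$ and $\Lambda(h)=o(h)$, the exponent of SCS is always at least $(1-o(1))/(2KH_\sigma)$ as $H_\sigma\to\infty$. This much is not new, because uniform allocation with sample means already removes the logarithmic factor from the bound of [9].

The new gain is the replacement of $H_\sigma$ by $H_v$, and Proposition 1 shows that it is a gain in actual performance. Take $d=1$ and let the gap tend to zero. On two uniform arms of equal width, the exponent of SCS is at least $10/3-o(1)$ times that of every strategy covered by the proposition. On Rademacher arms of equal width, it is at least of order $1/(K\Lambda(H_\sigma))$. For each fixed $K$, the ratio of the exponents then tends to infinity.

## 4 Lower Bounds

Zero skewness is only one of infinitely many constraints that strict sub-Gaussianity imposes. We now show that, on a dense set of laws, the other constraints give nothing more to first order.

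### The leading term

A law *has slack* $\eta>0$ if its standardization satisfies
$$\ln\mathbb Ee^{tZ}\le\tfrac12t^2-\eta\min\{t^4,t^2\}\qquad\text{for all real }t.$$
Slack implies $\kappa>0$, and hence $D\ge\kappa^2>0$.

If the characteristic function of a non-normal sub-Gaussian law has only real zeros $\pm z_j$, then
$$\mathbb Ee^{tZ}=e^{\gamma t^2/2}\prod_j(1+t^2/z_j^2),\qquad \gamma/2+\sum_jz_j^{-2}=1/2$$
[4, Section 4]. Such a law therefore has slack. This covers all the non-normal laws in Table 1.

Adding a small independent Rademacher variable to any strictly sub-Gaussian variable also produces slack. It produces at least four support points as well, so that $v>0$ by (2). Thus the laws with slack and $v>0$ are dense in the class.

Put $c_2=1/4$, and $c_K=(K-2)/(K-1)^2$ for $K\ge3$. Note that $c_K<1/K$. Given laws $P^+$ and $P^-$, let $\nu^{(i)}$ be the instance in which arm $i$ has law $P^+$ and all other arms have law $P^-$.

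**Theorem 2.** *Let $\varepsilon\in(0,1)$.*

*(a) Let $P$ be normal, or let it have slack and $v>0$. For every sufficiently small $\Delta>0$ and every $K\ge2$, there are strictly sub-Gaussian laws $P^+$ and $P^-$, whose means differ by $\Delta$, such that every strategy satisfies, for every $T$,*
$$\max_{i\in[K]}\Pr\nolimits_{\nu^{(i)}}(err)\ \ge\ \tfrac12e^{-12/\varepsilon}\exp\Big(-(1+\varepsilon)\frac{c_KT}{H_v}\Big).$$
*Here $H_v$ is the common complexity of the instances $\nu^{(i)}$. If $P$ is normal, the laws $P^\pm$ are translates of $P$. Otherwise they have densities with respect to $P$ that tend uniformly to 1 as $\Delta\to0$.*

*(b) Let $P$ have slack, with $v=0$ allowed. Then (a) holds with $H_\sigma$ in place of $H_v$, except that $P^\pm$ are only sub-Gaussian with parameter at most $1+C/H_\sigma$ times their standard deviation. The constant $C$ depends only on $P$ and $\varepsilon$.*

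The next lemma shows that a small reweighting can violate strict sub-Gaussianity only through the third moment.

**Lemma 2.** *Let $P$ be standardized and have slack $\eta$. There is $\delta_0>0$ with the following property. Suppose $P'$ has density $1+u$ with respect to $P$, where $|u|\le\delta_0$, and that $P'$ has variance $s^2$ and third central moment $\xi$. Then $P'$ is sub-Gaussian with parameter $\sqrt{s^2+\xi^2/(36\eta)}$.*

*Proof.* Let $\delta=\sup|u|$, let $\theta$ be the mean of $P'$, and let $\psi_P$ and $\psi_{P'}$ be the logarithmic moment generating functions.

First let $|t|\le1$. The fourth derivative of $\psi_{P'}$ is a polynomial in the ratios $\mathbb E_{P'}[Z^ke^{tZ}]/\mathbb E_{P'}e^{tZ}$ with $k\le4$. It therefore differs from the fourth derivative of $\psi_P$ by $O(\delta)$, uniformly in $t$. At zero, the first three derivatives of $\psi_{P'}-\psi_P$ are $\theta$, $s^2-1$ and $\xi$. For small $\delta$, Taylor's formula and the slack give
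$$\psi_{P'}(t)-\theta t\le\frac{s^2t^2}2+\frac{\xi t^3}6-\frac\eta2t^4\le\Big(s^2+\frac{\xi^2}{36\eta}\Big)\frac{t^2}2 .$$

Now let $|t|\ge1$. We have $\psi_{P'}\le\psi_P+\delta$, $|\theta|\le\delta$ and $s^2\ge1-2\delta$. Hence
$$\psi_{P'}(t)-\theta t\le s^2t^2/2+(3\delta-\eta)t^2,$$
which suffices for $\delta\le\eta/3$. □

*Proof of Theorem 2.* Standardize $P$ and put $\varepsilon'=\varepsilon/3$.

*Step 1: a family of alternatives.* For all small $|\theta|$ we construct a strictly sub-Gaussian law $P_\theta$ with mean $\theta$ such that
$$\mathrm{KL}(P,P_\theta)\le(1+\varepsilon')\frac{\theta^2}{2v},\qquad\mathbb E_P\ln^2\frac{dP}{dP_\theta}\le\frac{2\theta^2}v. \tag{6}$$
If $P$ is normal, its translates satisfy (6).

Otherwise, let $\varphi$ be the vector $(Z,Z^3)^\top\mathbf 1\{|Z|\le B\}$ minus its mean. Let $\Gamma_B$ be the second moment matrix of $(Z,Z^3)^\top\mathbf 1\{|Z|\le B\}$. As $B\to\infty$,
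$$\Gamma_B\to\Gamma=\begin{pmatrix}1&m_4\\m_4&m_6\end{pmatrix}.$$
By (2), $\det\Gamma=vD>0$, and the vector $\mathbf b=(1,3)^\top$ satisfies
$$\mathbf b^\top\Gamma^{-1}\mathbf b=\frac{m_6-6m_4+9}{m_6-m_4^2}=\frac1v .$$
Fix $B$ so large that $\Gamma_B$ is invertible and $\mathbf b^\top\Gamma_B^{-1}\mathbf b\le(1+\varepsilon'/2)/v$.

We look for $P_\theta$ with density $1+u$, where $u=\alpha^\top\varphi$. This law has mean $\theta$ and zero third central moment exactly when
$$\mathbb E[uZ]=\theta,\qquad\mathbb E[u(Z-\theta)^3]=3\theta+\theta^3 .$$
These equations are linear in $\alpha$. Because $\mathbb EZ=\mathbb EZ^3=0$, their matrix is $\Gamma_B+O(\theta)$. They therefore have a solution $\alpha=\theta\,\Gamma_B^{-1}\mathbf b+O(\theta^2)$. It follows that $\sup|u|=O(|\theta|)$ and
$$\mathbb Eu^2\le\alpha^\top\Gamma_B\alpha\le(1+\varepsilon'/2)\,\theta^2/v+O(|\theta|^3).$$
Expanding $\ln(1+u)$ and using $\mathbb Eu=0$ gives (6). By Lemma 2 with $\xi=0$, the law $P_\theta$ is strictly sub-Gaussian.

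*Step 2: change of measure.* Let $\omega=1/\max\{2,K-1\}$, so that $c_K=\omega(1-\omega)$. Put
$$\theta_+=(1-\omega)\Delta,\qquad\theta_-=\omega\Delta,\qquad P^+=P_{\theta_+},\qquad P^-=P_{-\theta_-},\qquad y=\frac{c_KT\Delta^2}{2v}.$$
We may assume that the strategy uses all $T$ pulls. Below, expectations refer to the instance in which every arm has law $P$.

Let $N_i$ be the number of pulls of arm $i$. Let $\mathcal L_i$ be the log-likelihood ratio of the whole run under this instance against $\nu^{(i)}$. Draw $J$ uniformly from the $K-1$ arms that the strategy does not output. By Jensen's inequality,
$$\frac1K\sum_i\Pr\nolimits_{\nu^{(i)}}(err)=\frac{K-1}K\,\mathbb Ee^{-\mathcal L_J}\ge\frac12e^{-\mathbb E\mathcal L_J}. \tag{7}$$

Write
$$\mathcal L_i=N_i\,\mathrm{KL}(P,P^+)+(T-N_i)\,\mathrm{KL}(P,P^-)+U_i,$$
where $U_i$ is a sum of martingale differences. Let $S_i=N_i\theta_+^2+(T-N_i)\theta_-^2$.

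For $K\ge3$ we have $\mathbb EN_J\le\omega T$ and $\theta_+\ge\theta_-$. For $K=2$ we have $\theta_+=\theta_-$. In both cases
$$\mathbb ES_J\le T\big(\omega\theta_+^2+(1-\omega)\theta_-^2\big)=2vy .$$
Since $1/K\le\omega$, we also have $\frac1K\sum_iS_i\le2vy$. By (6), $\mathbb EU_i^2\le2\,\mathbb ES_i/v$. The Cauchy–Schwarz inequality then gives
$$\mathbb EU_J\le\frac1{K-1}\sum_i\mathbb E|U_i|\le2\Big(\frac1K\sum_i\mathbb EU_i^2\Big)^{1/2}\le4\sqrt y .$$
Using (6) again,
$$\mathbb E\mathcal L_J\le(1+\varepsilon')y+4\sqrt y\le(1+2\varepsilon')y+4/\varepsilon'.$$

The first six moments of $P_\theta$ are continuous in $\theta$, and $D>0$. Hence $H_v=(1+o(1))\,2v/\Delta^2$ as $\Delta\to0$, uniformly in $K$. Substituting into (7) proves (a).

*Step 3: part (b).* Let $\varphi_1$ be the first coordinate of $\varphi$, and take $u=\theta\varphi_1/\mathbb E[Z\varphi_1]$. The reweighted law has mean $\theta$, and
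$$\mathbb Eu^2\le\frac{\theta^2}{\mathbb E[Z^2\mathbf 1\{|Z|\le B\}]}.$$
For large $B$, (6) therefore holds with $v$ replaced by 1. Step 2 then gives the bound with $H_\sigma=(1+o(1))\,2/\Delta^2$.

The third central moment of the reweighted law is $O(\theta)$. By Lemma 2, its sub-Gaussian parameter is at most $1+O(\Delta^2)=1+O(1/H_\sigma)$ times its standard deviation. □

Choose any floor $d$ smaller than the value of $D$ for $P$. On the instances of part (a), SCS has exponent at least $(1-o(1))/(2KH_v)$. No strategy has worst-case exponent above $(1+\varepsilon)c_K/H_v$, even if it is told $P^+$ and $P^-$. The two constants agree for $K=2$, and they differ by a factor below 2 for every $K$.

### The second-order term

For two arms and $d=1$, Theorem 1 gives an exponent of at least $1/\big(8H_v+4C_1^2\Lambda(H_\sigma)\big)$ whenever both arms have $D\ge1$. The order of $\Lambda$ cannot be reduced, including its power of the logarithm, whatever constant multiplies $H_v$.

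**Theorem 3.** *Let $a>0$, and let $F$ be a positive nondecreasing function. Suppose that a strategy has exponent at least $1/(aH_v+F(H_\sigma))$ on every two-armed strictly sub-Gaussian instance whose arms have $D\ge1$. Then $F(h)\ge c\sqrt h\ln^{3/2}h$ for all large $h$, where $c>0$ depends only on $a$.*

*Proof.* The idea is to give a Rademacher law one rare value, about as far out as strict sub-Gaussianity permits. Such a value moves the mean by an amount of order $L^3$ times its probability, where $L$ is its distance from the origin.

Fix $M\ge4$, to be chosen later. Let $h\to\infty$, and put
$$\rho=\sqrt{48/h},\qquad L=\tfrac12\sqrt{\ln(1/\rho)} .$$
For $m\in\{\rho,\rho/M\}$, let $Q_m$ be the law with mass
$$p=\frac{2m(1-m^2)}{(L^2-1)(L-3m)}=(2+o(1))\frac m{L^3}$$
at $L$, and with masses $\frac12\big(1-p\pm(m-pL)\big)$ at $\pm1$.

The mean of $Q_m$ is $m$, and its variance is $1+p(L^2-1)-m^2=1+O(m)$. Its third central moment is
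$$p(L^2-1)(L-3m)-2m(1-m^2)=0 .$$

*The law $Q_m$ is strictly sub-Gaussian.* Let $Z$ be its standardization. For $k\ge2$, the inequality between arithmetic and geometric means gives
$$\frac{|z|^{2k+1}}{(2k+1)!}\le\frac12\frac{z^{2k}}{(2k)!}+\frac35\frac{z^{2k+2}}{(2k+2)!}.$$
Since $\mathbb EZ=\mathbb EZ^3=0$, it follows that
$$\mathbb Ee^{tZ}\le1+\frac{t^2}2+2.1\sum_{k\ge2}\frac{t^{2k}\,\mathbb EZ^{2k}}{(2k)!}.$$
For large $h$ we have $pe^{2L^2}\le\sqrt\rho$. Uniformly in $k\ge2$, we then have
$$\mathbb EZ^{2k}\le1.01^{2k}+p(1.01L)^{2k}\le1.01^{2k}+k!\,pe^{2L^2}\le(0.35+\sqrt\rho)\,(2k-1)!!.$$
As $2.1(0.35+\sqrt\rho)\le1$, termwise comparison gives $\mathbb Ee^{tZ}\le e^{t^2/2}$.

*Its residual variance is small.* Since $pL^6\to0$, we have $D\to4$. Take $\beta=1/2$ in the definition of $v$, so that $Z+\beta\,\mathrm{He}(Z)=(Z^3-Z)/2$. The atoms at $\pm1$ contribute $O(m^2)$, and the atom at $L$ contributes $O(pL^6)$. Hence
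$$v(Q_m)\le C_0\,mL^3$$
for an absolute constant $C_0$ and all large $h$.

*The two laws are hard to distinguish.* Write the divergence as a sum of terms $q\ln(q/q')-q+q'$ over the three atoms. The atoms at $\pm1$ contribute $O(\rho^2)$. The atom at $L$ contributes at most $(2+o(1))\rho L^{-3}\ln M$. Thus, for large $h$,
$$\mathrm{KL}(Q_\rho,Q_{\rho/M})\le3\rho L^{-3}\ln M .$$

*Conclusion.* Let $R$ be the Rademacher law on $\rho/2\pm1$. Consider the instances $\nu'=(Q_\rho,R)$ and $\nu=(Q_{\rho/M},R)$. They have different best arms, and the gap in $\nu$ is at least $\rho/4$. Therefore
$$H_\sigma(\nu)\le\frac{48}{\rho^2}=h,\qquad H_v(\nu)\le\frac{16C_0L^3}{M\rho}.$$
By hypothesis, the error of the strategy tends to zero on $\nu'$. By (1), its exponent on $\nu$ is then at most $3\rho L^{-3}\ln M$. Comparing this with the assumed exponent gives
$$F(h)\ge\Big(\frac1{3\ln M}-\frac{16aC_0}M\Big)\frac{L^3}\rho .$$
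Choose $M$, depending only on $a$, so that the bracket is positive. Since $L^3/\rho$ is of order $\sqrt h\ln^{3/2}h$, the theorem follows. □

## 5 Conclusions

Under the hypothesis of the VBR theorem, the variance is not the quantity that limits best arm identification. Higher moments do help, as Faella, Finzi and Sauro suggested. For small gaps and around a dense set of laws, the first-order minimax benefit is captured by the residual variance, which involves no moment beyond the sixth. This statement is exact for two arms and holds within a factor 2 in general. When the residual variance vanishes, the complexity falls to at most order $\sqrt{H_\sigma}\ln^{3/2}H_\sigma$.

The improvement has a price. On skewed arms the corrected mean is in general inconsistent, so SCS is appropriate only when the hypothesis is trusted. Proposition 1 and Theorem 2(b) show that a price of this kind is unavoidable.

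Three questions remain open here: the exact leading constant for $K\ge3$, the optimal dependence of the second-order term on $K$, and the best allocation of pulls among arms with very different residual variances.
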